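\documentclass[a4paper,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Usum}{U_{\mathrm{sum}}}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}

\title{The Two-User Perturbative Fiber Channel Outer Bound: A Short Proof under Moment Conditions and Counterexamples without Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the outer bound of Ramachandran, Barreiro, Liga and Alvarado for a memoryless two-user fiber channel with cross-phase modulation. As stated, with average power constraints only, the bound is false. Under the per-symbol second- and fourth-moment conditions that its derivation tacitly uses, we obtain all three of its inequalities, with unchanged constants, from one output energy computation. We also give an exact variational criterion for the bound to hold without these conditions.
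\end{abstract}

\section{Introduction}
Users of a wavelength division multiplexing (WDM) link are coupled through cross-phase modulation (XPM). In the simplest perturbative description of this effect, each symbol is multiplied by a gain that depends on the instantaneous power of the other user. The link is then an \emph{interference channel}~\cite[Ch.~6]{egk}, and one asks which rate pairs it supports.

For a single user of the fiber, Kramer \emph{et al.}~\cite{kyk} bounded the capacity by combining the output energy with the maximum entropy and entropy power inequalities. Agrell and Karlsson~\cite{ak} showed how the rate of one WDM user depends on the behavior of the others. Ghozlan and Kramer~\cite{gk} controlled XPM by restricting the transmitted amplitudes.

Ramachandran \emph{et al.}~\cite[Thm.~1]{source} stated an outer bound for two users under average power constraints, consisting of two individual rate bounds and a sum rate bound. Their argument reveals the interfering codeword to each receiver, separates real and imaginary parts, and estimates $2\times2$ covariance determinants. A further converse, with a $4\times4$ determinant, treats the sum rate. Later works on $K$ users, under peak power~\cite{peak} and average power~\cite{avg} constraints, also use genie-aided arguments.

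We note that the derivation in~\cite{source} uses more than the power constraints. It treats the law of the interferer as constant in time, and assigns it the second and fourth moments of a complex Gaussian at full power.

In this paper, we show that under these moment conditions the whole bound follows in a few lines (Theorem~\ref{thm:main}). The proof is the output energy step of the classical Gaussian converse, as used for fibers in~\cite{kyk}, followed by the arithmetic--geometric mean inequality. It needs no genie, no determinant estimates and no separate sum rate converse. We do not prove the statement of~\cite{source} literally, because it is false: without the moment conditions, all three inequalities can fail at once (Theorem~\ref{thm:false}). Finally, we characterize the parameters for which the literal statement is true (Theorem~\ref{thm:avg}). For any fixed channel, it is true once both powers are large enough.

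\section{Channel Model}
The channel of~\cite[eqs.~(5)--(6)]{source} has complex inputs $X_k,W_k$ and outputs
\begin{align}
Y_k&=(1+g_1|W_k|^2)X_k+N_{1,k},\label{eq:y}\\
Z_k&=(1+g_2|X_k|^2)W_k+N_{2,k},\label{eq:z}
\end{align}
for $k\in[1:n]$. The coefficients $g_1,g_2\in\mathbb{C}$ are called $g_{(x)},g_{(w)}$ in~\cite{source}. We allow arbitrary values, although they are purely imaginary when derived from the fiber equation~\cite[eqs.~(7)--(9)]{peak}. The noise samples are independent of each other and of the inputs. They are circularly symmetric Gaussian, with variance $\sigma^2>0$ in each real component. The average power constraints are
\begin{equation}
\frac1n\sum_{k=1}^n\E|X_k|^2\le P_1,\qquad
\frac1n\sum_{k=1}^n\E|W_k|^2\le P_2,\label{eq:power}
\end{equation}
with $P_1,P_2>0$. Logarithms are to base $2$. For $i=1,2$ we write
\begin{gather*}
a_1\triangleq g_1P_2,\qquad a_2\triangleq g_2P_1,\\
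S_i\triangleq \frac{P_i}{2\sigma^2},\qquad G_i\triangleq 1+2\re a_i+2|a_i|^2 .
\end{gather*}

\section{Capacity Region Outer Bounds}
A code maps independent uniform messages $M_i\in[1:2^{nR_i}]$ to codewords $X^n(M_1)$ and $W^n(M_2)$ obeying~\eqref{eq:power}. Receiver~1 estimates $M_1$ from $Y^n$, and receiver~2 estimates $M_2$ from $Z^n$. A sequence of codes \emph{achieves} $(R_1,R_2)$ if the probability that either estimate is wrong tends to zero. We write $\mathcal{C}$ for the closure of the set of pairs so achieved.

Theorem~1 of~\cite{source} asserts that every pair in $\mathcal{C}$ satisfies
\begin{equation}
R_1\le U_1,\quad R_2\le U_2,\quad R_1+R_2\le\Usum,\label{eq:bound}
\end{equation}
where, in our notation,
\begin{align*}
U_i&\triangleq\log(1+G_iS_i),\\
\Usum&\triangleq2\log\left(\frac{2^{U_1}+2^{U_2}}{2}+|a_1|^2S_1+|a_2|^2S_2\right).
\end{align*}
In~\cite[eq.~(18)]{source}, step~(a) uses a single law for all the symbols $W_k$, and the last line substitutes $\E|W_k|^2=P_2$ and $\E|W_k|^4=2P_2^2$. The bound on $R_2$ does the same for $X_k$. We state these assumptions in a slightly weaker form: for every $k$,
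\begin{equation}
\begin{aligned}
\E|X_k|^2&=P_1,&\qquad \E|X_k|^4&\le2P_1^2,\\
\E|W_k|^2&=P_2,& \E|W_k|^4&\le2P_2^2.
\end{aligned}\label{eq:mom}
\end{equation}

\begin{theorem}\label{thm:main}
For all $g_1,g_2\in\mathbb{C}$, every rate pair achieved by codes obeying~\eqref{eq:mom} satisfies~\eqref{eq:bound}. If $\re g_1,\re g_2\ge0$, the equalities in~\eqref{eq:mom} may be relaxed to ``$\le$''.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

The conditions~\eqref{eq:mom} can be neither omitted nor replaced by their time averages.

\begin{theorem}\label{thm:false}
Under~\eqref{eq:power} alone, the following hold.
\begin{enumerate}
\item[(i)] Fix $g_1,g_2\ne0$ and $P_1,P_2$. For all large $\sigma$, some achievable pair violates all three inequalities in~\eqref{eq:bound}.
\item[(ii)] Fix a purely imaginary $g_1\neq0$ and $P_1,P_2$. For all large $\sigma$, a rate $R_1>U_1$ is achieved by codes whose moments, averaged over $k$, satisfy~\eqref{eq:mom}.
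\item[(iii)] If $g_1$ is purely imaginary and $0<|a_1|\le1/3$, then a rate $R_1>U_1$ is achievable for every $\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
The codes are constructed in Appendix~\ref{app:false}.
\end{proof}

Part~(iii) concerns weak nonlinearity, the regime for which the model is intended. It also contradicts the memoryless two-user case of~\cite[Prop.~1]{avg}, where the largest rate of user~1 under~\eqref{eq:power} is stated to be $\log(1+(1+|a_1|^2)S_1)$, a value below $U_1$.

To describe what is true under~\eqref{eq:power} alone, define
\begin{equation}
F(S,a)\triangleq\sup\ \E\log\bigl(1+SA\,|1+aB|^2\bigr).\label{eq:F}
\end{equation}
The supremum is over pairs $(A,B)$ of nonnegative, finitely valued, possibly dependent random variables with $\E A\le1$ and $\E B\le1$.

\begin{theorem}\label{thm:avg}
For all $g_1,g_2\in\mathbb{C}$, the largest value of $R_i$ in $\mathcal{C}$ equals $F(S_i,a_i)$, and
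\begin{equation}
F(S_i,a_i)\le V_i\triangleq\log(1+S_i)+2\log(1+|a_i|).\label{eq:V}
\end{equation}
The bound~\eqref{eq:bound} holds on all of $\mathcal{C}$ if and only if $F(S_i,a_i)\le U_i$ for $i=1,2$. A sufficient condition is that, for $i=1,2$,
\begin{equation}
S_i\bigl(|a_i|^2-2|a_i|+2\re a_i\bigr)\ge|a_i|^2+2|a_i|.\label{eq:suff}
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:avg}.
\end{proof}

Condition~\eqref{eq:suff} holds if $a_i=0$, and also if $|a_i|\ge6$ and $S_i\ge4$. On a fixed channel, it therefore holds whenever both powers are large enough.

\section{Numerical Results}
Take $g_1=g_2=j$, $P_1=P_2=1$ and $\sigma=10$. Then $U_1=U_2<0.022$ and $\Usum<0.072$. The scheme for Theorem~\ref{thm:false}(i) gives each user a binary symmetric channel with crossover probability below $10^{-3}$ for one tenth of the time. It thus achieves the pair $(0.098,0.098)$.

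Table~\ref{tab:rates} illustrates Theorem~\ref{thm:false}(iii). The rate $L$, defined in~\eqref{eq:L} below, exceeds $U_1$ in each row and stays under the valid bound $V_1$.

\begin{table}[t]
\caption{Rates of user~1 in bits per symbol, for $a_1=0.1j$}
\label{tab:rates}
\centering
\begin{tabular}{cccc}
\toprule
$S_1$ & $U_1$ & Lower bound $L$ & Upper bound $V_1$\\
\midrule
$1$ & $1.014$ & $1.058$ & $1.275$\\
$10$ & $3.485$ & $3.553$ & $3.734$\\
$100$ & $6.687$ & $6.757$ & $6.933$\\
\bottomrule
\end{tabular}
\end{table}

Inequality~\eqref{eq:amgm} below shows that the region~\eqref{eq:bound} is always a rectangle. The pentagons in~\cite[Fig.~3]{source} therefore do not represent it. For example, the values $U_1=U_2=0.39$ shown there force $\Usum\ge0.78$, whereas the plotted sum rate is $0.49$.

\section{Conclusions}
Under the moment conditions used to derive it, the outer bound of~\cite{source} follows from the energy at each receiver, and its sum rate inequality is redundant. Under average power constraints alone, bursts can raise the XPM gain enough to violate it. This gain arises because the perturbative model does not conserve energy, and we make no such claim for the physical fiber. The shape of $\mathcal{C}$ between its two single-user extremes is not determined here.

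\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
By~\eqref{eq:mom}, or by its relaxed form when $\re g_1\ge0$,
\begin{align*}
\E\bigl|1+g_1|W_k|^2\bigr|^2
&=1+2(\re g_1)\E|W_k|^2+|g_1|^2\E|W_k|^4\\
&\le G_1 .
\end{align*}
Since $X_k$, $W_k$ and the zero-mean noise $N_{1,k}$ are independent, it follows that $\E|Y_k|^2\le G_1P_1+2\sigma^2$. Hence, for some $\epsilon_n\to0$,
\begin{align*}
n(R_1-\epsilon_n)&\stackrel{(a)}{\le}I(X^n,W^n;Y^n)=h(Y^n)-h(N_1^n)\\
&\stackrel{(b)}{\le}n\log\frac{\pi e(G_1P_1+2\sigma^2)}{2\pi e\sigma^2}=nU_1 .
\end{align*}
Here (a) is Fano's inequality with data processing. Step (b) uses $h(Y^n)\le\sum_k h(Y_k)$ and the maximum entropy bound $h(Y_k)\le\log(\pi e\,\E|Y_k|^2)$. Thus $R_1\le U_1$, and $R_2\le U_2$ by symmetry. Finally, the arithmetic--geometric mean inequality gives, for all parameter values,
\begin{equation}
U_1+U_2\le2\log\frac{2^{U_1}+2^{U_2}}{2}\le\Usum,\label{eq:amgm}
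\end{equation}
so that $R_1+R_2\le\Usum$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:false}}\label{app:false}
We combine two known ideas: constant-amplitude interferers~\cite{peak} and signaling with a low duty cycle~\cite{verdu}. Let $0<\delta\le1$. If user~2 sends symbols of energy $P_2/\delta$ in the first $\lfloor\delta n\rfloor$ slots and is otherwise silent, it obeys~\eqref{eq:power}. In those slots, whatever the message $M_2$, user~1 sees the linear Gaussian channel
\begin{equation}
Y_k=(1+a_1/\delta)X_k+N_{1,k}.\label{eq:linear}
\end{equation}
The same holds with the users exchanged.

\emph{Part (i).} Let each user $i$ send symbols $\pm\sqrt{P_i/\delta}$ in those slots and zero elsewhere. Choose $\delta=1/\sigma$, with $\sigma\ge1$. Hard decisions give user $i$ a binary symmetric channel with crossover probability
\[
q_i=Q\Bigl(|1+a_i\sigma|\sqrt{P_i/\sigma}\Bigr),
\]
where $Q$ is the standard Gaussian tail function. The users can simultaneously achieve any rates below $(1-H_b(q_i))/\sigma$, where $H_b$ is the binary entropy. Since $a_i\ne0$, we have $q_i\to0$ as $\sigma\to\infty$. So $R_1=R_2=1/(2\sigma)$ is achievable for large $\sigma$, whereas $U_1$, $U_2$ and $\Usum$ are all $O(\sigma^{-2})$.

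\emph{Part (ii).} Use the same signaling with $\delta=1/2$. If $n$ is odd, each user $i$ also sends $\sqrt{P_i}$ in the last slot. The time-averaged second moments are then $P_i$, and the time-averaged fourth moments are at most $2P_i^2$. On a complex Gaussian channel with signal-to-noise ratio $s\to0$, binary antipodal inputs have capacity $(1+o(1))\,s\log e$~\cite{verdu}. By~\eqref{eq:linear}, user~1 has $s=2S_1(1+4|a_1|^2)$ for half of the time. As $\sigma\to\infty$, it therefore achieves rates with
\[
\frac{R_1}{U_1}\to\frac{1+4|a_1|^2}{1+2|a_1|^2}>1 .
\]

\emph{Part (iii).} Let user~2 send a fixed burst with $\delta=|a_1|$, so that the power gain in~\eqref{eq:linear} is $2$. User~1 employs a Gaussian channel code of power $P_1$ during the burst, and another outside it. This achieves every rate below
\begin{equation}
L\triangleq\delta\log(1+2S_1)+(1-\delta)\log(1+S_1).\label{eq:L}
\end{equation}
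With $\rho\triangleq S_1/(1+S_1)\in(0,1)$, we have
\begin{align*}
L-U_1&=\delta\log(1+\rho)-\log(1+2\delta^2\rho)\\
&\stackrel{(a)}{\ge}\delta\rho-\frac{2\delta^2\rho}{\ln2}\stackrel{(b)}{>}0 .
\end{align*}
Step (a) uses $\log(1+\rho)\ge\rho$ on $[0,1]$ and $\ln(1+x)\le x$. Step (b) uses $2\delta\le2/3<\ln2$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:avg}}\label{app:avg}
By symmetry, consider $i=1$. For the converse we reveal $W^n$ to receiver~1, as in~\cite{source}. Put $p_k\triangleq\E|X_k|^2$. Since $W^n$ is independent of $M_1$, Fano's inequality and the maximum entropy bound give
\begin{align*}
n(R_1-\epsilon_n)&\le I(X^n;Y^n|W^n)\\
&\le\sum_{k=1}^n\bigl(h(Y_k|W_k)-h(N_{1,k})\bigr)\\
&\le\sum_{k=1}^n\E\log\Bigl(1+\frac{p_k}{2\sigma^2}\bigl|1+g_1|W_k|^2\bigr|^2\Bigr)\\
&\le nF(S_1,a_1).
\end{align*}
For the last step, let $T$ be uniform on $[1:n]$ and independent of the messages, and take $A=p_T/P_1$ and $B=|W_T|^2/P_2$. This pair is admissible in~\eqref{eq:F}, because the codebooks are finite and obey~\eqref{eq:power}.

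For achievability, fix an admissible pair $(A,B)$. To each of its values $(\alpha,\beta)$, allot a fraction of the block equal to the probability of that value. In these slots user~2 sends the constant $\sqrt{\beta P_2}$, and user~1 employs a Gaussian channel code of power $\alpha P_1$. Both users obey~\eqref{eq:power}, and user~1 achieves every rate below $\E\log(1+S_1A|1+a_1B|^2)$. As $\mathcal{C}$ is closed, its largest $R_1$ equals $F(S_1,a_1)$.

Next, we have the pointwise inequality
\[
1+S_1A|1+a_1B|^2\le(1+S_1A)(1+|a_1|B)^2 .
\]
Taking logarithms and applying Jensen's inequality to each of the two resulting terms yields~\eqref{eq:V}.

By~\eqref{eq:amgm}, the bound~\eqref{eq:bound} is equivalent to its first two inequalities. It therefore holds on $\mathcal{C}$ exactly when $F(S_i,a_i)\le U_i$ for both $i$. Lastly,
\[
2^{U_i}-2^{V_i}=S_i\bigl(|a_i|^2-2|a_i|+2\re a_i\bigr)-|a_i|^2-2|a_i|,
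\]
so~\eqref{eq:suff} is equivalent to $V_i\le U_i$.\hfill$\square$

\end{document}
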